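# Exact Minimax Estimation and a Sharp Identification Threshold for Locally Stationary Varying-Coefficient Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The varying-coefficient additive model $\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k)$ is built from $2p+1$ univariate functions. We determine its exact asymptotic minimax risk over a Sobolev ball of integer order $s$. The errors are Gaussian with a known variance function. The covariates are exogenous, mixing and locally stationary, with a positive continuous density. Loss and smoothness are both measured in the variance-weighted prediction norm. The risk equals Pinsker's risk for $1+pD_s$ univariate functions, where the explicit constant $D_s$ does not depend on the design and is strictly larger than 2. The excess comes from weak terms, which behave like spikes in a random matrix, and it disappears when all terms are strong. For $s\ge2$ we also find, with its constant, the separation needed to identify pure additive and pure varying-coefficient terms consistently. Our procedures alternate between the time and covariate directions from a list of starting values. They are not polynomial-time algorithms.

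## 1. Introduction

A time series observed over a long period is seldom stationary. Dahlhaus [6] made inference possible by letting its law change slowly in rescaled time, and Vogt [23] carried this idea over to nonparametric regression. With many covariates, a time-varying regression function can be estimated well only if it has some structure.

For additive structure there is an exact theory. Pinsker [20] found the asymptotic minimax risk of one smooth function, and Nussbaum [17] extended the result to regression. An additive component can be estimated with the same constant as if the other components were known [7, 10, 24]; see [13] for asymptotic equivalence. These results suggest an oracle principle: a model made of several univariate functions costs what those functions cost separately.

Zhang and Wang [25] multiplied each additive component by a function of time. Hu, Huang and You [11] adapted this model to locally stationary series. They gave a three-step spline estimator with univariate convergence rates, compared it with oracle estimators in simulations, and proposed a penalty method for finding constant $\alpha_k$ and linear $\beta_k$. Two questions remain. Is the model really as easy as its $2p+1$ functions? How small a departure from constancy or linearity can be identified?

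We answer both questions for the model

$$Y_{t,T}=m(t/T,\mathbf X_{t,T})+\sigma(t/T,\mathbf X_{t,T})\varepsilon_t,\qquad m(u,\mathbf x)=\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k),\tag{1}$$

where $t=1,\dots,T$ and $\mathbf X_{t,T}\in[0,1]^p$. We normalize by $\int_0^1\beta_k=0$. Let $f(u,\cdot)$ be the covariate density at rescaled time $u$, and put $w=f/\sigma^2$ and $\|g\|_w^2=\int g^2w$. For an integer $s\ge1$, let $\mathcal M$ consist of the functions (1) with factors in the Sobolev space $H^s[0,1]$ and

$$\|m\|_w^2+J(m)\le L,\qquad J(m)=\|\partial_u^sm\|_w^2+\sum_{k=1}^p\|\partial_{x_k}^sm\|_w^2 .$$

As in the low-rank density model of [5], smoothness is imposed on the whole function. A weak term may therefore oscillate rapidly in both variables. Write

$$r=\frac{2s}{2s+1},\qquad R_T=\{(2s+1)L\}^{1-r}\Big\{\frac{s}{\pi(s+1)T}\Big\}^{r}.$$

This is Pinsker's risk for one function. For $j$ separately observed functions sharing the budget $L$, the risk is $j^rR_T$.

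Under the assumptions in the Appendix, we show that the minimax risk over $\mathcal M$ is asymptotic to $(1+pD_s)^rR_T$ with $D_s>2$. The formula is the same for every admissible pattern of nonstationarity, heteroscedasticity and dependence between covariates. For $s\ge2$, consistent identification becomes possible at the squared separation $\frac{4s+1}{4s+2}(1+1/s)^rR_T$. To our knowledge, neither constant was known even for a single product.

Both results come from terms that are only as large as the estimation error. Such a term is a rank-one spike in a large noise matrix, and neither factor can be estimated consistently. If a fraction $b$ of the energy of $\beta_k$ has been found, then $\alpha_k$ is seen with noise variance inflated by $1/b$, and conversely. Two Pinsker problems are thus coupled.

Spiked matrices have a phase transition [1], and their Bayes risks are known for fixed priors [15, 16], also under inhomogeneous noise [3, 9]. Without smoothness, the worst case for optimal shrinkage of a square matrix is an infinitely strong spike, where the oracle risk is attained [8]. Smoothness moves the worst case to a finite strength. Our proofs use Gaussian conditioning [2, 4], the cavity method [15, 16], a second-moment argument [19], and matrix scaling [21], which was applied to noise profiles in [14]. The main new step is an upper bound that holds for all signal profiles and all admissible designs at once.

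Sections 2 and 3 describe the estimation and identification procedures, and Section 4 discusses their tuning. Section 5 states the results and Section 6 evaluates the constants. Assumptions and proofs are in the Appendix.

## 2. Model Estimation

The estimator has three steps.

- **Step I:** Segment all axes and reduce the data to noisy matrices of rank one.
- **Step II:** Alternate between time and covariates, keeping every iterate.
- **Step III:** Refit on products of the iterates.

We first fix notation. The Lebesgue $L_2$ norm and the Frobenius norm are both written $\|\cdot\|$, and $P_{\mathcal U}$ is the orthogonal projection on $\mathcal U$. Let $\phi_1=1,\phi_2,\dots$ be the orthonormal basis of $L_2[0,1]$ for which

$$\int(g^{(s)})^2=\sum_j\lambda_j\langle g,\phi_j\rangle^2\quad(g\in H^s),\qquad \lambda_1\le\lambda_2\le\cdots,\quad\lambda_j\sim(\pi j)^{2s}.\tag{2}$$

For $s\ge2$ take $\phi_2$ linear. Divide $[0,1]$ into equal intervals $I_1,\dots,I_n$, and let $\phi_{ij}$ be the normalized copy of $\phi_j$ on $I_i$.

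The time space $\mathcal T_i$ is spanned by $\phi_{ij}(u)$, $j\ge1$. There are two kinds of covariate space $\mathcal X_c$. If $c=I_{l_1}\times\dots\times I_{l_p}$ is a cube, $\mathcal X_c$ is spanned by its indicator. If $c=(k,l)$, it is spanned by $\phi_{lj}(x_k)$, $j\ge2$. We call $e=(i,c)$ a *mean block* in the first case and a *product block of term $k$* in the second.

Let $\bar w>0$ be constant on each of the $n^{p+1}$ cubes of $[0,1]^{p+1}$. The spaces $\mathcal T_i\otimes\mathcal X_c$ are mutually orthogonal in $L_2(\bar w)$, and on each of them $\|\cdot\|_{\bar w}^2=\bar w_e\|\cdot\|^2$ for a constant $\bar w_e$. Every function (1) lies in their sum and has rank at most one in each block. Let $\mathcal H_N$ be the sum obtained by keeping the first $N$ basis functions of each $\mathcal T_i$ and $\mathcal X_{(k,l)}$. Put $K=\kappa T^{1/(2s+1)}$.

**Step I: Reduction to matrices**

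Let $\|g\|_T^2=T^{-1}\sum_t(g/\sigma)^2(t/T,\mathbf X_{t,T})$. On each cube, let $\bar w$ be $n^{p+1}$ times the squared $\|\cdot\|_T$ norm of its indicator. Fit $\mathcal H_{\lceil K\log T\rceil}$ by least squares with weights $\sigma^{-2}$, using the product basis normalized in $L_2(\bar w)$.

Given the covariates, the fitted coefficients are Gaussian with covariance $(T\Omega)^{-1}$, where $\Omega$ is the empirical Gram matrix. Add independent Gaussian noise to obtain a vector $y$ with covariance $\epsilon_0^2I$, where $\epsilon_0^2=\|(T\Omega)^{-1}\|_{\rm op}$. With a further independent $\xi\sim N(0,\epsilon_0^2I)$, form

$$Z=y+\eta^{1/2}\xi,\qquad Z'=y-\eta^{-1/2}\xi .$$

These two vectors are conditionally independent.

Put $d=\lceil\Delta K/n\rceil$ and $N=d\lceil M/\Delta\rceil$, and keep only the coordinates in $\mathcal H_N$. From now on $\mathcal T_i$ and $\mathcal X_{(k,l)}$ are truncated to $\mathbb R^N$, and $Z_e$ is the matrix of block $e$. Split $\mathbb R^N$ into consecutive *bands* $B$ of $d$ coordinates, with projections $P_B$ and frequencies $z_B=0,\Delta,2\Delta,\dots$.

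**Step II: Alternating iteration**

Fix a set $\mathcal N$ of unit vectors such that every unit vector of $\mathbb R^N$ has squared inner product at least $\delta$ with one of them. A *starting value* $\varsigma$ selects $p$ members of $\mathcal N$ in each $\mathcal T_i$ and one in each $\mathcal X_{(k,l)}$.

For a set $A$ of vectors, let $[A]$ be the span of all $P_Bv$ with $v\in A$. Let $\mathcal U_i^0$ be $[\cdot]$ of the selected vectors and $\phi_{i1}$. Let $\mathcal V_{(k,l)}^0$ be $[\cdot]$ of the selected vector and $\phi_{l2}$. For cubes put $\mathcal V_c^q=\mathcal X_c$ throughout. The other spaces are updated by

$$\mathcal U_i^{q+1}=\Big[\mathcal U_i^q\cup\bigcup_cZ_{(i,c)}\mathcal V_c^q\Big],\qquad \mathcal V_c^{q+1}=\Big[\mathcal V_c^q\cup\bigcup_iZ_{(i,c)}^\top\mathcal U_i^q\Big],\qquad 0\le q<q_0 .$$

Write $\mathcal U^q=\bigoplus_i\mathcal U_i^q$ and $\mathcal V^q=\bigoplus_c\mathcal V_c^q$. Their dimensions stay bounded as $T\to\infty$.

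**Step III: Refitting**

Let $P_\varsigma$ be the projection of $\mathcal H_N$ on $\mathcal U^{q_0}\otimes\mathcal V^{q_0}$. It is the same for $\|\cdot\|$ and $\|\cdot\|_{\bar w}$. Choose $\hat\varsigma$ to minimize $\|Z'-P_\varsigma Z'\|_{\bar w}$, and set $\hat m=P_{\hat\varsigma}Z'$. If Step I is undefined or $\|\hat m\|>\log T$, set $\hat m=0$.

**Remark 1.** Step II is a blockwise form of the alternation between varying-coefficient and additive fits in [11]. Keeping all iterates lets Step III choose the shrinkage and remove the effect of reusing the noise. The final estimate need not have the form (1).

## 3. Model Identification

Term $k$ is *pure additive* if it does not depend on $u$. It is *pure varying-coefficient* if it is affine in $x_k$. A zero term is both. Let $d_k^A(m)$ and $d_k^V(m)$ be the $\|\cdot\|_w$ distances from $m$ to the square-integrable functions (1) whose $k$th term has the respective property.

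Let $\mathcal D_k^A$ be the $L_2$ projection on functions of $(u,x_k)$ that are centered in both variables. Let $\mathcal D_k^V$ be the projection on functions of $(u,x_k)$ that are orthogonal to $1$ and $x_k$ for every $u$. Then

$$\mathcal D_k^Am=\tilde\alpha_k\beta_k,\qquad \mathcal D_k^Vm=\alpha_k\tilde\beta_k,$$

where $\tilde\alpha_k$ is $\alpha_k$ minus its mean and $\tilde\beta_k$ is $\beta_k$ minus its affine part. The norms of these functions are equivalent to $d_k^A(m)$ and $d_k^V(m)$.

- **Stage I:** Declare term $k$ pure additive if $\max_\varsigma\|\mathcal D_k^AP_\varsigma Z'\|^2\le\lambda K/T$.
- **Stage II:** Declare it pure varying-coefficient if $\max_\varsigma\|\mathcal D_k^VP_\varsigma Z'\|^2\le\lambda K/T$.

## 4. Implementation Issues

### 4.1 Tuning constants

The constants $\kappa,\eta,n,M,\lambda,\delta,\Delta,q_0$ do not depend on $T$ and are chosen in this order. The constant $\kappa$ attains the minimum in

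$$\min_{K>0}\Big\{L(\pi K)^{-2s}+\frac{HK}{T}\Big\}=\Big(\frac{H}{V_0}\Big)^rR_T,\qquad V_0=\int_0^1(1-z^s)^2dz,\tag{3}$$

for a value $H$ specified in each proof. The others need only be small enough or large enough, depending on the desired accuracy and on $s,p,L,w$. The density $f$ is not otherwise used. We do not study data-driven tuning.

### 4.2 Starting values

For $\mathcal N$, take a $1/2$-net of the unit sphere in every coordinate subspace of dimension $\lceil2\delta N\rceil$. This works because the largest $\lceil2\delta N\rceil$ coordinates of a unit vector carry energy at least $2\delta$. The number of starting values is then at most $\exp\{CM\delta\log(1/\delta)K\}$, with $C$ depending only on $p$. Each run uses only linear algebra, but the list is not of polynomial size.

## 5. Asymptotic Results

### 5.1 Exact minimax risk

For $0\le\nu<1$ and $0<a<1$, define

$$V(\nu)=\int_0^\infty\big(1-\sqrt{\nu+z^{2s}}\big)_+^2dz,\qquad W(a)=\inf_{0\le\nu<1-a}\frac{V(\nu)}{a}\Big\{\frac{1-a^2}{2(1-\nu-a)}\Big\}^{1/r}.$$

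Note that $V(0)=V_0$. Put $W(1)=V_0$, $W^*=\sup_aW(a)$ and

$$D_s=2W^*/V_0 .$$

**Proposition 1.** *For every integer $s\ge1$, we have $2<D_s<\infty$. Moreover, $W(a)>V_0$ for all $a<1$ close to 1, and*

$$\limsup_{a\to0}W(a)\le W_\circ:=\frac{s}{2s+1}\Big(\frac{4s+1}{4s+2}\Big)^{1/r}.$$

**Theorem 1.** *Under Assumptions (A1)–(A4), as $T\to\infty$,*

$$\inf_{\hat m}\sup_{m\in\mathcal M}E\|\hat m-m\|_w^2=(1+o(1))\,(1+pD_s)^rR_T .$$

*For each $\varrho>0$, the estimator of Section 2 with suitable tuning constants attains this risk asymptotically within a factor $1+\varrho$.*

**Remark 2.** A product costs $D_s$ univariate functions rather than two. The oracle principle therefore fails uniformly over $\mathcal M$, even for independent uniform covariates. Nonstationarity and dependence between covariates add nothing further.

The next result locates the excess.

**Theorem 2.** *Assume (A1)–(A4), and let $\mathcal M_A=\{m\in\mathcal M:\min_{k\ge1}\|\alpha_k\beta_k\|_w^2\ge AT^{-r}\}$. The lower and upper limits, as $T\to\infty$, of*

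$$R_T^{-1}\inf_{\hat m}\sup_{m\in\mathcal M_A}E\|\hat m-m\|_w^2$$

*both tend to $(1+2p)^r$ as $A\to\infty$.*

### 5.2 Sharp threshold for model identification

Let $\mathcal M(\rho)$ consist of those $m\in\mathcal M$ for which each $d_k^A(m)$ and $d_k^V(m)$ is either zero or at least $\rho$. Put

$$\rho_T^2=\frac{4s+1}{4s+2}\,\{(2s+1)L\}^{1-r}(\pi T)^{-r}.$$

**Theorem 3.** *Assume (A1)–(A4), and let $s\ge2$ and $0<\varrho<1$.*

*(i) If $\rho^2=(1+\varrho)\rho_T^2$, the procedure of Section 3 with suitable tuning constants makes all $2p$ decisions correctly with probability tending to one, uniformly over $\mathcal M(\rho)$.*

*(ii) If $\rho^2=(1-\varrho)\rho_T^2$, then for each of these decisions the maximal error probability of any procedure over $\mathcal M(\rho)$ stays bounded away from zero.*

**Remark 3.** A single smooth function can be tested at squared separation $T^{-4s/(4s+1)}$ [12]. Identification over $\mathcal M$ needs the larger order $T^{-2s/(2s+1)}$.

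**Remark 4.** The least favorable terms have norm of order $T^{-r/2}$, and both of their factors oscillate at frequencies of order $K$. Our lower bounds do not apply to smaller classes that bound $\|\alpha_k^{(s)}\|/\|\alpha_k\|$.

## 6. Numerical Values

Numerical evaluation of $W$ gives the following approximate values, which are not used in the proofs. The last column bounds the ratio of the risks in Theorems 1 and 2, and is its limit as $p\to\infty$.

| $s$ | $D_s$ | maximizing $a$ | $(D_s/2)^r$ |
|---|---|---|---|
| 1 | 2.165 | 0.65 | 1.054 |
| 2 | 2.07 | 0.83 | 1.029 |

The oracle benchmark is unattainable, but it is within a few percent of the truth. For $s=2$, the identification threshold is $\rho_T^2\approx1.245R_T$.

## Appendix

### A.1 Assumption Sets

- **(A1)** $\mathbf X_{t,T}$ has a density $f_{t,T}$ on $[0,1]^p$ with $\max_t\sup_{\mathbf x}|f_{t,T}(\mathbf x)-f(t/T,\mathbf x)|\to0$. The function $f$ is continuous and positive on $[0,1]^{p+1}$.
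- **(A2)** The strong mixing coefficients of $(\mathbf X_{t,T})_t$ decay geometrically, uniformly in $T$.
- **(A3)** The $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of the covariate process. The function $\sigma$ is known, continuous and positive on $[0,1]^{p+1}$.
- **(A4)** The integers $p,s\ge1$ and the radius $L>0$ are fixed.

**Remark 5.** Assumption (A1) expresses local stationarity through the marginal densities, in place of the coupling used in [11, 23]. Assumption (A3) is stronger than the error condition of [11] and excludes lagged responses as covariates.

### A.2 Proofs for Main Theorems

Constants $C,c>0$ may depend on $s,p,L,w,\kappa$. Constants $C'$ may also depend on the other tuning constants. All $o(\cdot)$ terms refer to $T\to\infty$ with fixed tuning constants, and are uniform over $\mathcal M$. An event is *overwhelming* if its complement has probability $o(T^{-j})$ for every $j$.

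The lower bounds use a second system $\phi_j^0$. It is defined as in (2) on the subspace of $H^s$ where $\int g=\int ug(u)\,du=0$ and all derivatives of order below $s$ vanish at 0 and 1. This subspace and the periodic functions both have finite codimension in $H^s$. The min–max principle therefore gives $\lambda_j\sim(\pi j)^{2s}$ for both systems.

**Lemma 1.** *Let $s\le N\le C'T^{1/(2s+1)}\log T$, and build $\mathcal H_N$ from either system. On an overwhelming event, $\|g\|_T^2=(1+o(1))\|g\|_w^2$ uniformly over $\mathcal H_N$. For the first system, the projection $m_N$ of $m\in\mathcal M$ satisfies*

$$\|m-m_N\|^2\le C(nN)^{-2s},\qquad E\|m-m_N\|_T^2\le C'(N^{-2s}+T^{-2}).$$

*Proof.* By (2) and interpolation, the span of the first $N$ basis functions satisfies $\|g'\|\le CN\|g\|$ and $\|g\|_\infty^2\le CN\|g\|^2$. Thus for $g\in\mathcal H_N$, the variation of $g^2(\cdot,\mathbf x)$ is at most $C'N\int g^2(u,\mathbf x)\,du$. A Riemann sum and (A1) give $E\|g\|_T^2=(1+o(1))\|g\|_w^2$.

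In a basis orthonormal in $L_2(w)$, write the empirical Gram matrix as $T^{-1}\sum_t\Omega_t$. The dimension and $\|\Omega_t\|_{\rm op}$ are at most $D=C'N^2=O(T^{2/3}\log^2T)$. Let $j=\lceil\log^2T\rceil$, and let $\Omega_t'$ be the conditional mean of $\Omega_t$ given the covariates up to time $t-j$. The mixing inequality, applied to each entry, gives $E\|\Omega_t'-E\Omega_t\|\le C'D^3e^{-cj}$, where $c$ is the mixing rate. So these differences are $o(1)$ on an overwhelming event.

On each residue class modulo $j$, the matrices $\Omega_t-\Omega_t'$ are martingale differences. They are bounded by $D$, and their predictable variation is at most $2DT$ on that event. The matrix Freedman inequality [22] bounds the probability of this event together with a sum of norm above $x$ by $2D\exp\{-x^2/(4DT+2Dx/3)\}$. Take $x=\sqrt{DT}\log T$. Since $jx/T\to0$, the first claim follows.

The bound on $\|m-m_N\|$ follows from (2). For $g=m-m_N$, (2) and interpolation give $\|\partial_ug\|\le C'$, with derivatives taken within the intervals. Finally, $T^{-1}\sum_t\|g(t/T,\cdot)\|^2\le C'(\|g\|^2+T^{-2}\|\partial_ug\|^2)$. ∎

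**Lemma 2.** *Let $a,b\in(0,1]$ and $W=W(\sqrt{ab})$. There are $\nu\in[0,1-a]$ and $\nu'\in[0,1-b]$ such that*

$$1-ab\le\Big\{\frac{Wb}{V(\nu)}\Big\}^r(1-\nu-a)+\Big\{\frac{Wa}{V(\nu')}\Big\}^r(1-\nu'-b).$$

*Proof.* The case $ab=1$ is trivial. Put $\chi(a)=\max_{0\le\nu\le1-a}(1-\nu-a)V(\nu)^{-r}$. By definition, $2W(a)^ra^r\chi(a)=1-a^2$.

Where $e^x\le1-\nu$, the function $e^{-rx}(1-\nu-e^x)$ decreases to zero. Its second derivative there is $e^{-rx}\{r^2(1-\nu)-(1-r)^2e^x\}$, which is nonnegative because $r\ge1/2$. Its positive part is therefore convex. Taking the supremum over $\nu$ shows that $a^{-r}\chi(a)$ is convex in $\log a$. With $\bar a=\sqrt{ab}$, we obtain

$$b^r\chi(a)+a^r\chi(b)=\bar a^{2r}\{a^{-r}\chi(a)+b^{-r}\chi(b)\}\ge2\bar a^r\chi(\bar a)=(1-ab)W^{-r}.\qquad∎$$

**Notation for the upper bounds.** Condition on covariates in the event of Lemma 1. For $n$ large enough, $|\bar w/w-1|\le\eta$ for all large $T$. Then

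$$Z_e=\Theta_e+\Xi_e+\mathcal E_e .$$

Here $\Theta_e$ is block $e$ of $m_N$, and the $\mathcal E_e$ have independent $N(0,\epsilon^2)$ entries with $T\epsilon^2\le1+C\eta$. The bias $\Xi_e$ is now fixed. By Lemma 1, $\zeta^2=\sum_e\|\Xi_e\|^2$ has expectation $o(K/T)$ over that event, and $\|m-m_N\|^2\le CM^{-2s}K/T$.

Put $\Pi_e=\|\Theta_e\|^2$ and $S_e=\sum_Bz_B^{2s}\|P_B\Theta_e\|^2$. Put $S_e'=\sum_Bz_B^{2s}\|\Theta_eP_B\|^2$ for product blocks and $S_e'=0$ for mean blocks. Orthogonality of the blocks and (2) give

$$\sum_e(S_e+S_e')\le(1+C\eta)L(\pi K)^{-2s}.\tag{A.1}$$

Let $A_i$ be the $N\times(p+1)$ matrix of coefficients of $\alpha_0,\dots,\alpha_p$ on $I_i$. Then $\Theta_e=A_ig_e\psi_c^\top$ for a unit vector $\psi_c$ and some $g_e\in\mathbb R^{p+1}$. For a product block of term $k$, $g_e$ is a multiple of the coordinate vector belonging to $\alpha_k$. Define the captured fractions

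$$a_e^q=\|P_{\mathcal U_i^q}A_ig_e\|^2/\Pi_e,\qquad b_e^q=\|P_{\mathcal V_c^q}\psi_c\|^2,$$

with $a_e^q=1$ if $\Pi_e=0$. Both are nondecreasing in $q$. Mean blocks have $b_e^q=1$. Fix a starting value, depending only on $m$, for which $a_e^0,b_e^0\ge\delta$ on all product blocks.

At a given step, dropping $q$, define the leverages

$$\Gamma_i=\sum_{e=(i,c)}b_eg_eg_e^\top,\qquad\ell_e=b_eg_e^\top\Gamma_i^+g_e,\qquad\ell_e'=\frac{a_e\Pi_e}{\sum_{i'}a_{(i',c)}\Pi_{(i',c)}},$$

with $0/0=0$. If $0\preceq\Gamma\preceq\Gamma_i$, then $\operatorname{tr}(\Gamma_i^+\Gamma)\le\operatorname{rank}\Gamma$. Hence

$$\sum_c\ell_{(i,c)}\le p+1,\qquad\sum_l\ell_{(i,(k,l))}\le1,\qquad\sum_i\ell'_{(i,c)}\le1 .\tag{A.2}$$

**Lemma 3.** *On an overwhelming event, the following holds for all $i$, all $q<q_0$ and all $v=(v_c)\in\mathcal V^q$. There is $G\in\mathcal T_i$ with $\sum_c\mathcal E_{(i,c)}v_c-G\in\mathcal U_i^q$ such that, for every band,*

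$$\|P_BG\|^2\le(1+o(1))d\epsilon^2\|v\|^2,\qquad|\langle P_BG,y\rangle|\le o(1)\sqrt d\,\epsilon\|v\|\,\|P_By\|$$

*for all $y$ in the span of $\phi_{i1}$ and the columns of $A_i$. The transposed statement holds at each $c=(k,l)$, with $y$ in the span of $\phi_{l2}$ and $\psi_c$.*

*Proof.* Reveal each $\mathcal E_e$ by matrix–vector products. In round $q$, extend the previous orthonormal bases to bases of $\mathcal V_c^q$ and $\mathcal U_i^q$. These spaces are determined by earlier rounds. Multiply by the new basis vectors one at a time, first on the right and then on the left.

Let $\mathcal L$ and $\mathcal R$ be the spans of the left and right vectors already used for $\mathcal E_e$. By induction, the conditional law of $(I-P_{\mathcal L})\mathcal E_e(I-P_{\mathcal R})$ given the past is that of the same projection of a fresh Gaussian matrix. For a new unit vector $v\perp\mathcal R$ and a fresh $G'\sim N(0,\epsilon^2I)$, the vector

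$$(I-P_{\mathcal L})\mathcal E_ev+P_{\mathcal L}G'$$

is therefore $N(0,\epsilon^2I)$ and independent of the past. It differs from $\mathcal E_ev$ by an element of $\mathcal L\subset\mathcal U_i^q$. Left products are treated in the same way.

We obtain a bounded number of independent Gaussian vectors. On an overwhelming event, their Gram matrix in each band is $d\epsilon^2(I+o(1))$, and their projections on any given space of bounded dimension are $o(\sqrt d\,\epsilon)$. The lemma follows by linearity. ∎

**Lemma 4.** *On the event of Lemma 3, put $\mathcal R_q=\sum_e\Pi_e(2-a_e^q-b_e^q)$.*

*(i) $\mathcal R_1\le C'(K/T+\zeta^2)$, with $C'$ independent of $q_0$.*

*Suppose also that $\zeta^2=o(K/T)$.*

*(ii) Uniformly in $q<q_0$, $\nu\in[0,1)$ and bounded $\omega>0$,*

$$\omega\Pi_e(1-\nu-a_e^{q+1})\le S_e+\frac{K\epsilon^2}{n}\frac{\ell_e}{b_e^q}\{\omega^{1/r}V(\nu)+\omega\Delta\}+o(K/T).$$

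*For product blocks the same holds with $(a,b,S,\ell)$ replaced by $(b,a,S',\ell')$.*

*(iii) If $\Delta$ is small and $q_0$ is large, there are a step $q\le q_0-2$ and numbers $\tau_e\ge0$ with $\sum_e\tau_e\le\eta K/T$ such that, at this step,*

$$\Pi_e(1-a_eb_e)\le S_e+S_e'+\tau_e+\frac{K\epsilon^2}{n}\times\begin{cases}V_0\,\ell_e&\text{for mean blocks},\\ W(\sqrt{a_eb_e})\,(\ell_e+\ell_e')&\text{for product blocks}.\end{cases}$$

*Proof.* Fix $e=(i,c)$. For $e'=(i,c')$, take $v_{c'}=(g_{e'}^\top\Gamma_i^+g_e)P_{\mathcal V_{c'}^q}\psi_{c'}$. Then

$$\sum_{c'}\Theta_{e'}v_{c'}=A_ig_e,\qquad\|v\|^2=\ell_e/b_e\le1/\delta .$$

By Lemma 3, $\mathcal U_i^{q+1}$ contains a vector $A_ig_e+G+\xi$ with $\|\xi\|\le\zeta/\sqrt\delta$. It also contains the image of this vector under $\sum_Bh_BP_B$, for any $h_B\in[0,1]$. Therefore

$$\{\Pi_e(1-a_e^{q+1})\}^{1/2}\le(1+o(1))\Big\{\sum_B(1-h_B)^2\|P_B\Theta_e\|^2+d\epsilon^2\frac{\ell_e}{b_e}\sum_Bh_B^2\Big\}^{1/2}+\frac{\zeta}{\sqrt\delta}.\tag{A.3}$$

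For the transposed bound, let $e'=(i',c)$ and multiply $Z_{e'}^\top$ by $\sqrt{\Pi_e}\,P_{\mathcal U_{i'}^q}A_{i'}g_{e'}/\sum_{i''}a_{(i'',c)}\Pi_{(i'',c)}$. The signals add up to $\sqrt{\Pi_e}\,\psi_c$, and the squared norms of the multipliers add up to $\ell_e'/a_e$. If $\Pi_e=0$, there is nothing to prove.

Taking $h_B=1$ proves (i). In particular, the left side of (A.3) is $O(\sqrt{K/T})$ when $\zeta^2=o(K/T)$. We may then square (A.3) and absorb the factor $1+o(1)$ and the bias into an error $o(K/T)$.

For (ii), take $h_B=h(z_B)$ with

$$h(z)=\big(1-\sqrt{\nu+z^{2s}/\omega}\big)_+ .\tag{A.4}$$

Then $(1-h_B)^2\le\nu+z_B^{2s}/\omega$. Since $h$ is nonincreasing, $\Delta\sum_Bh_B^2\le\Delta+\omega^{1/(2s)}V(\nu)$. Multiplying by $\omega$ gives (ii).

For (iii), the sequence $\mathcal R_q$ is nonincreasing. So some $1\le q\le q_0-2$ has $\mathcal R_q-\mathcal R_{q+1}\le\mathcal R_1/(q_0-2)$. Apply (ii) at this step. On mean blocks use $\nu=0$ and $\omega=1$. On product blocks add the two inequalities of (ii), with the values $\nu,\nu'$ and the two weights from Lemma 2.

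All these weights are at most $\{W^*/V(1-\delta)\}^r$. Replacing $a_e^{q+1},b_e^{q+1}$ by $a_e^q,b_e^q$ costs at most this constant times $\mathcal R_1/(q_0-2)$ in total. This cost and the terms containing $\Delta$ are below $\eta K/(2T)$ for small $\Delta$ and large $q_0$. ∎

The last lemma is a one-sided form of the Bayes risk formulas in [3, 9, 16]. We prove the version that we need.

**Lemma 5.** *Let $Q$ be a fixed doubly stochastic $n\times n$ matrix. Let $v\ge0$ be continuous and nonzero, with compact support in $[0,\infty)$. Suppose that*

$$F(b)=\int\frac{bv^2}{1+bv}\Big/\int v$$

*satisfies $F(a)=a$ for some $a\in(0,1)$. Put $v_j=v(nj/K)$ for $j\le N\asymp K$, covering the support. With $\bar v=\sum_jv_j$, define*

$$\Lambda_{(i,j),(l,j')}=Q_{il}v_jv_{j'}/\bar v .\tag{A.5}$$

*Let $\xi,\xi'$ be independent standard Gaussian vectors. If the matrix $(\Lambda_{\mu\mu'}^{1/2}\xi_\mu\xi'_{\mu'})$ is observed in standard Gaussian noise, its Bayes risk in squared Frobenius norm is at least $(1-a^2-o(1))K\int v$.*

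*Proof.* Also observe $\sqrt\gamma(\xi,\xi')$ in independent standard Gaussian noise. This can only lower the risk. Let $\mathcal F$ denote all the data, and let $(\bar\xi,\bar\xi')$ and $\Sigma$ be the posterior mean and covariance. For a row or column index $\mu$, let $\mathcal F_\mu$ omit all observations involving that coordinate. Let $\Sigma^\mu$ be the covariance of the other coordinates given $\mathcal F_\mu$.

The Gaussian channel identity $\frac{d}{d\gamma}E\operatorname{tr}\Sigma=-E\|\Sigma\|^2$ [18] also applies to each $\Sigma^\mu$. Integrating over $[0,K^{-1/2}]$, we find $\gamma\le K^{-1/2}$ with

$$E\|\Sigma\|^2+\operatorname{ave}_\mu E\|\Sigma^\mu\|^2=O(K^{3/2}).\tag{A.6}$$

Choose a row $\mu=(i,j)$ uniformly at random. It equals $\xi_\mu\theta$ plus noise, where $\theta=(\Lambda_{\mu\mu'}^{1/2}\xi'_{\mu'})_{\mu'}$. The variable $\xi_\mu$ is independent of $(\theta,\mathcal F_\mu)$. Put $\hat\theta=E(\theta\mid\mathcal F_\mu)$. The entries of $\Lambda$ are $O(1/K)$, so $E\|\theta\|^2=O(1)$ and $\|\operatorname{Cov}(\theta\mid\mathcal F_\mu)\|=o_P(1)$.

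*Posterior variance of $\xi_\mu$.* Let $U$ be a centered random vector and $G$ an independent standard Gaussian vector. For every $R>0$,

$$d_{TV}(U+G,G)\le R^{-2}E\|U\|^2+e^{R^2/2}\|\operatorname{Cov}U\|^{1/2}.$$

Indeed, replace $U$ by $U_R=U1\{\|U\|\le R\}$. With an independent copy $U'$, the chi-square divergence is $Ee^{\langle U_R,U_R'\rangle}-1\le e^{R^2}E|\langle U,U'\rangle|\le e^{R^2}\|\operatorname{Cov}U\|$.

Apply this to $U=\xi_\mu(\theta-\hat\theta)$, conditionally on $\xi_\mu$ and $\mathcal F_\mu$. It shows that replacing $\theta$ by $\hat\theta$ in row $\mu$ changes the joint law of $\xi_\mu$ and the data by $o(1)$ in total variation. After the replacement, the posterior of $\xi_\mu$ is Gaussian with variance $(1+\gamma+\|\hat\theta\|^2)^{-1}$. The two posteriors are $o_P(1)$ apart and have fourth moments $O_P(1)$. Hence

$$\Sigma_{\mu\mu}=(1+\|\hat\theta\|^2)^{-1}+o_P(1).$$

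*Restoring row $\mu$.* The expected Kullback–Leibler divergence of the law of $\theta$ given $\mathcal F$ from its law given $\mathcal F_\mu$ is at most $E\|\xi_\mu\theta\|^2/2=O(1)$. Fix $x>0$. Uniformly over unit vectors $y$, the event $|\langle y,\theta-\hat\theta\rangle|>x$ has probability $o_P(1)$ under the second law. By the entropy inequality, the same holds under the first. Second moments are $O_P(1)$, so $E(\theta\mid\mathcal F)=\hat\theta+o_P(1)$ in norm.

*The fixed point.* Put $X_i=\sum_jv_j\bar\xi_{ij}^2/\bar v$, and define $X_l'$ likewise. Then $\|E(\theta\mid\mathcal F)\|^2=v_j\sum_lQ_{il}X_l'$, and so

$$\Sigma_{\mu\mu}=\Big(1+v_j\sum_lQ_{il}X_l'\Big)^{-1}+o_P(1).$$

The error tends to zero in $L_1$, because $E\Sigma_{\mu\mu}^2\le3$. Also $\sum_jv_j\xi_{ij}^2/\bar v\to1$ in $L_1$. Averaging over $j$ with weights $v_j$ gives $X_i=F(\sum_lQ_{il}X_l')+o_P(1)$, and the same argument applies to columns.

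The maximum $X$ of all $X_i$ and $X_l'$ thus satisfies $X\le F(X)+o_P(1)$. Since $F$ is strictly concave with $F(0)=0$ and $F(a)=a$, it follows that $X\le a+o_P(1)$.

Finally, $E(\xi_\mu\xi'_{\mu'}\mid\mathcal F)=\bar\xi_\mu\bar\xi'_{\mu'}+\Sigma_{\mu\mu'}$. By (A.6), the posterior mean of the matrix has squared norm

$$\bar v\sum_{i,l}Q_{il}X_iX_l'+o_P(K)\le n\bar v\,a^2+o_P(K).$$

The posterior second moment is $n\bar v+o_P(K)$, and $n\bar v\sim K\int v$. The posterior risk is nonnegative, so taking expectations proves the lemma. ∎

**Proof for Proposition 1.** As $x\to0$, a change of variables gives

$$V(1-x)\sim\tfrac14x^{2+1/(2s)}\int_0^1(1-z^{2s})^2dz=\frac{2s^2\,x^{2+1/(2s)}}{(2s+1)(4s+1)} .$$

Choosing $1-\nu=(4s+1)a/(2s)$ yields $\limsup_{a\to0}W(a)\le W_\circ$. Choosing $\nu=0$ yields $W(a)\le V_0/a$. Hence $W^*<\infty$.

By dominated convergence, $V_0-V(\nu)\le2\int_0^1(\sqrt{\nu+z^{2s}}-z^s)\,dz=o(\sqrt\nu)$. Let $a=1-x$ with $x\to0$. Uniformly in $0\le\nu<x$,

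$$\log\Big[\frac{V(\nu)}{V_0(1-x)}\Big(\frac{1-x/2}{1-\nu/x}\Big)^{1/r}\Big]\ge\frac{2s-1}{4s}x-O(x^2)+\frac\nu x-o(1)\sqrt\nu\ge\frac{2s-1}{4s}x-o(x).$$

Thus $W(a)>V_0$ for $a$ near 1, and $D_s>2$. ∎

**Proof for Theorem 1.**

**Upper bound.** Choose $\kappa$ by (3) with $H=V_0+2pW^*=V_0(1+pD_s)$. Suppose first that $\zeta^2=o(K/T)$. Sum Lemma 4(iii) over the blocks. By (A.2) and $W^*\ge V_0$, each time interval contributes leverage terms of at most $V_0+pW^*$. Each of the $pn$ covariate intervals contributes at most $W^*$. With (A.1), the starting value fixed above satisfies

$$\|m_N-P_\varsigma m_N\|_{\bar w}^2\le\sum_e\Pi_e(1-a_eb_e)\le(1+C\eta)\Big\{L(\pi K)^{-2s}+\frac{(V_0+2pW^*)K}{T}\Big\}.\tag{A.7}$$

The noise in $Z'$ is independent of the spaces built from $Z$, and its variance is at most $C/(\eta T)$. Consider its projection on the sum of the ranges of any two projections $P_\varsigma$. By a union bound and Section 4.2, on an overwhelming event all these projections have norm at most

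$$\vartheta\sqrt{K/T},\qquad\vartheta^2=C\eta^{-1}M\delta\log(1/\delta).\tag{A.8}$$

Expanding $\|Z'-\hat m\|_{\bar w}^2\le\|Z'-P_\varsigma m_N\|_{\bar w}^2$ gives

$$\|\hat m-m_N\|_{\bar w}\le\|P_\varsigma m_N-m_N\|_{\bar w}+2\zeta+2\vartheta\sqrt{K/T}.$$

Take $M^{-2s}\le\eta$, and then $\delta$ so small that $\vartheta\le\eta$. The loss is at most $(1+C\eta)(1+pD_s)^rR_T$.

To pass to expectations, choose $t_T\to0$ so slowly that $P(\zeta^2>t_TK/T)\to0$. On that event Lemma 4(i) bounds the loss by $C'(K/T+\zeta^2)$, which contributes $o(K/T)$. Discarding estimates with norm above $\log T$ only reduces the loss for large $T$. It also bounds the loss by $O(\log^2T)$ off the overwhelming events. Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Now let $\bar w$ be the cube averages of $w$, with $n$ so large that $|\bar w/w-1|\le\eta/3$. Use the system $\phi_j^0$, and put $\epsilon^2=1/\{(1+\eta)T\}$. On the event of Lemma 1, $(T\Omega)^{-1}\succeq\epsilon^2I$. For signals in $\mathcal H_N$, the data can then be simulated from the coefficients in $L_2(\bar w)$ observed with i.i.d. $N(0,\epsilon^2)$ noise. It suffices to treat this experiment.

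*A variance profile.* Fix $a\in(0,1)$. For $0<\nu<1$, take $h$ from (A.4) and set $v=h/\{a(1-h)\}$. Then $av/(1+av)=h$, and

$$1-F(a)=\int h\Big/\int\frac{h}{1-h}.$$

The right side depends only on $\nu$ and is continuous. It tends to 1 as $\nu\to1$. It tends to 0 as $\nu\to0$, because $\int_0^1z^{-s}dz=\infty$. Choose $\nu$ with $F(a)=a$. Using $v(1-h)=v(1-h)^2+h^2/a$, we get

$$\omega(1-\nu-a)\int v=\int z^{2s}v+\omega^{1/r}V(\nu)/a .$$

In particular $\nu<1-a$. With $\omega=(1-a^2)/\{2(1-\nu-a)\}$, this gives

$$(1-a^2)\int v-2\int z^{2s}v\ge2W(a).\tag{A.9}$$

For the trend, take $v^0=\min\{(z^{-s}-1)_+,C'\}$, with $C'$ so large that

$$\int\frac{v^0}{1+v^0}-\int z^{2s}v^0\ge V_0-\eta .$$

*Removing the design.* Sinkhorn's theorem [21] states that a positive square matrix can be made doubly stochastic by scaling its rows and columns. For each $k$, choose $\gamma_i,\gamma_l'>0$ such that $Q_{il}=\gamma_i\bar w_{(i,(k,l))}\gamma_l'$ is doubly stochastic. Define

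$$\alpha_k(u)\beta_k(x_k)=\frac{\epsilon}{\sqrt{\bar v}}\Big\{\sum_{i,j}\sqrt{\gamma_iv_j}\,\xi_{ij}\phi_{ij}^0(u)\Big\}\Big\{\sum_{l,j}\sqrt{\gamma_l'v_j}\,\xi'_{lj}\phi_{lj}^0(x_k)\Big\},\tag{A.10}$$

with standard Gaussian coefficients, independent across terms. The boundary conditions put both factors in $H^s[0,1]$. In $L_2(\bar w)$, the coefficient matrix of (A.10) is $\epsilon$ times that of Lemma 5. Give $\alpha_0$ independent $N(0,\epsilon^2v^0(nj/K))$ coefficients along the functions $\phi_{ij}^0(u)$, normalized in $L_2(\bar w)$.

The $p+1$ terms occupy orthogonal coordinates, so their Bayes risks add. Put

$$H_1=\int\frac{v^0}{1+v^0}+p(1-a^2)\int v,\qquad H_2=\int z^{2s}(v^0+2pv).$$

By Lemma 5, the Bayes risk is at least $(H_1-o(1))K\epsilon^2$. By the law of large numbers, $J(m)$ computed with $\bar w$ equals $(1+o_P(1))H_2(\pi K)^{2s}K\epsilon^2$.

Choose $K$ so that $H_2(\pi K)^{2s}K\epsilon^2=(1-\eta)L$. Then $m\in\mathcal M$ with prior probability tending to one. By (A.9) and (3),

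$$H_1K\epsilon^2=(1-\eta)L(\pi K)^{-2s}+(H_1-H_2)K\epsilon^2\ge(1-C\eta)\Big\{1+\frac{2pW(a)}{V_0}\Big\}^rR_T.\tag{A.11}$$

The variable $\|m\|_{\bar w}^2/(K\epsilon^2)$ converges in $L_2$ to a constant. Project any estimator on a ball of radius $C'\sqrt K\epsilon$ that contains $m$ with probability tending to one. This does not increase its loss inside the ball. Draws outside the ball or outside $\mathcal M$ then contribute $o(K\epsilon^2)$ to its Bayes risk. Hence (A.11) is an asymptotic lower bound on the minimax risk. Let $\eta\to0$ and take the supremum over $a$. ∎

**Proof for Theorem 2.**

**Lower bound.** Use the preceding prior with $a$ near 1, so that $W(a)\ge V_0$. By (A.9), $(1-a^2)\int v\ge2V_0$, while the first term of $H_1$ is at most 1. Thus (A.11) gives

$$K\epsilon^2\int v\ge cT^{-r}/(1-a^2).$$

For any fixed $A$, the prior concentrates on $\mathcal M_A$ once $a$ is close enough to 1. Then (A.11) gives the lower limit $(1+2p)^r$.

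**Upper bound.** Choose $\kappa$ with $H=(1+2p)V_0$. Here and in part (i) of the next proof, $\alpha_k$ and $\beta_k$ denote the factors of $m_N$. The terms are orthogonal in Lebesgue measure, and so are their projections. At the step $q$ of Lemma 4(iii), (A.7) therefore implies

$$\|\alpha_k\|^2\|\beta_k\|^2-\|P_{\mathcal U^q}\alpha_k\|^2\|P_{\mathcal V^q}\beta_k\|^2\le CK/T .\tag{A.12}$$

On $\mathcal M_A$, each factor with $k\ge1$ is thus captured up to a fraction $C/A$ of its energy.

Let $\Gamma_i^*=\sum_cg_eg_e^\top$. This is the Gram matrix of $1,\beta_1,\dots,\beta_p$ for the weight $\bar w$ on time interval $i$. Hence $\Gamma_i^*\succeq c\operatorname{diag}(1,\|\beta_1\|^2,\dots,\|\beta_p\|^2)$. The matrix $\Gamma_i^*-\Gamma_i$ is diagonal, with trend entry zero and $k$th entry at most $C\|\beta_k-P_{\mathcal V^q}\beta_k\|^2$. It follows that $\Gamma_i\succeq(1-C/A)\Gamma_i^*$, and

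$$\sum_c\frac{\ell_{(i,c)}}{b_{(i,c)}}=\operatorname{tr}(\Gamma_i^+\Gamma_i^*)\le\frac{p+1}{1-C/A}.$$

Similarly, $\sum_i\ell'_{(i,c)}/a_{(i,c)}\le1/(1-C/A)$ for $c=(k,l)$. Lemma 4(ii) with $\nu=0$ and $\omega=1$ gives

$$\mathcal R_{q+1}\le\sum_e(S_e+S_e')+\frac{(1+2p)(V_0+\Delta)K\epsilon^2}{1-C/A}+o(K/T).$$

Since $1-ab\le2-a-b$, this bound replaces (A.7). The rest of the proof is unchanged. ∎

**Proof for Theorem 3.**

**(i)** Choose $\kappa$ with $H=2W_\circ$, so that the minimum in (3) is $\rho_T^2$. We may assume $\zeta^2=o(K/T)$. Let $\mathcal D$ be one of the $2p$ projections in Section 3. By (A.8),

$$\max_\varsigma\|\mathcal DP_\varsigma(Z'-m_N)\|\le(C\vartheta+o(1))\sqrt{K/T}.\tag{A.13}$$

Every $\mathcal U^q$ contains the constants, and every $\mathcal V^q$ contains the affine functions of $x_k$. Consequently

$$\mathcal D_k^AP_\varsigma m_N=(P_{\mathcal U^{q_0}}\tilde\alpha_k)(P_{\mathcal V^{q_0}}\beta_k),\qquad\mathcal D_k^VP_\varsigma m_N=(P_{\mathcal U^{q_0}}\alpha_k)(P_{\mathcal V^{q_0}}\tilde\beta_k).\tag{A.14}$$

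Each of these vanishes for every $\varsigma$ when the corresponding distance is zero.

Suppose instead that the squared distance is at least $(1+\varrho)\rho_T^2$. The norm of term $k$ is at least this distance. For large $M$, truncation therefore leaves

$$\|\alpha_k\beta_k\|_{\bar w}^2\ge(1+\varrho-C\eta)\rho_T^2,\qquad\|\mathcal Dm_N\|^2\ge cK/T .$$

By Proposition 1, there is $x_0\in(0,\eta)$ such that $W(\sqrt x)\le W_\circ+\eta$ for $x\le x_0$. Sum Lemma 4(iii) over the product blocks of term $k$ with $a_eb_e\le x_0$. By (A.1) and (A.2), these blocks have total energy at most $(1+C\eta)\rho_T^2$.

For small $\eta$, energy at least $\varrho\rho_T^2/2$ remains. It lies in blocks with $b_e>x_0$ or in the piecewise constant part of $\beta_k$, which belongs to $\mathcal V^q$. Thus $\|\alpha_k\|^2\|P_{\mathcal V^q}\beta_k\|^2\ge c_1K/T$. Combining this with (A.12) gives

$$\|P_{\mathcal V^q}\beta_k\|\ge c_2\|\beta_k\| .$$

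The constants $c_1,c_2,\dots$ may depend on $\varrho,\eta,M$, but not on $\delta,\Delta,q_0$.

Let $v=P_{\mathcal V^q}\beta_k/\|P_{\mathcal V^q}\beta_k\|$, a centered function of $x_k$. In each time interval, apply Lemma 3 to the vectors $\bar w_{(i,c)}^{-1/2}v_c$. This shows that $\mathcal U^{q+1}$ contains

$$\|P_{\mathcal V^q}\beta_k\|\,\alpha_k+G .$$

Here $G$ includes the bias, $\|G\|^2\le CMK/T$, and the projection of $G$ on $\operatorname{span}(1,\alpha_k)$ is $o(\sqrt{K/T})$. Subtracting a constant gives the same statement for $\tilde\alpha_k$.

Let $y=\tilde\alpha_k$ if $\mathcal D=\mathcal D_k^A$, and $y=\alpha_k$ if $\mathcal D=\mathcal D_k^V$. In both cases $\|y\|^2\|\beta_k\|^2\ge cK/T$. The vector just constructed has cosine at least $c_3>0$ with $y$, so $\|P_{\mathcal U^{q+1}}y\|\ge c_3\|y\|$.

For $\mathcal D_k^V$, repeat this argument in the covariate direction. Piecewise constant and affine functions already lie in $\mathcal V^{q+2}$. This space therefore contains $\|P_{\mathcal U^{q+1}}\alpha_k\|\tilde\beta_k+G'$, where $G'$ obeys the corresponding bounds. Hence $\|P_{\mathcal V^{q+2}}\tilde\beta_k\|\ge c_4\|\tilde\beta_k\|$.

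In both cases, (A.14) gives $\|\mathcal DP_\varsigma m_N\|^2\ge c_5K/T$. Take $\lambda=c_5/4$, and then $\delta$ so small that $C\vartheta<\sqrt\lambda$. By (A.13), all decisions are correct with probability tending to one.

**(ii)** Work in the Gaussian experiment from the lower bound of Theorem 1. Compare $m=0$ with a single term (A.10), now with independent random signs $\xi,\xi'$ and

$$v(z)=(1-\eta)\frac{4s+1}{4s}(1-z^{2s})_+,\qquad(\pi K)^{2s}K\epsilon^2=(2s+1)L .$$

For every choice of signs, $J(m)$ computed with $\bar w$ equals $(1-\eta+o(1))L$, and

$$\|m\|_{\bar w}^2=(1-\eta+o(1))\frac{4s+1}{4s+2}K\epsilon^2\ge(1-C\eta)\rho_T^2 .$$

Both factors have two vanishing moments on every interval. So $m$ is orthogonal in $L_2(\bar w)$ to every function (1) whose $k$th term is pure additive or pure varying-coefficient. For small $\eta$, both $d_k^A(m)$ and $d_k^V(m)$ are therefore at least $\rho$, and $m\in\mathcal M(\rho)$.

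The matrix $\Lambda$ in (A.5) has rank at most $n$. Since $\|Q\|_{\rm op}=1$,

$$\|\Lambda\|_{\rm op}=\sum_jv_j^2/\bar v\longrightarrow\int v^2\Big/\int v=1-\eta .$$

Under $m=0$, the mixture likelihood ratio has second moment $E\exp(\xi^\top\Lambda\xi')$. By $\cosh x\le e^{x^2/2}$, this can only increase when $\xi'$ and then $\xi$ are replaced by Gaussian vectors. It is thus at most

$$\det(I-\Lambda^\top\Lambda)^{-1/2}\le(1-\|\Lambda\|_{\rm op}^2)^{-n/2}=O(1).$$

By the Cauchy–Schwarz inequality, the two error probabilities of any test cannot both tend to zero along any subsequence. ∎
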